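# The optimal convergence factor of the Chebyshev–Jackson block SS–RR method with respect to the number of moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CJ–SS–RR method of Jia and Liu computes the eigenpairs of a symmetric matrix in an interval from $M$ moments, each approximated by a Chebyshev–Jackson (CJ) series of degree $d$. Its accuracy is governed by a minimax quantity whose available estimate is at least of order $M^2/d$. We determine how small this quantity can be for the worst placement of the unwanted eigenvalues. For a fixed set of wanted eigenvalues in the open interval, and as $M\to\infty$ and $d/M\to\infty$, it equals $d^{-3}e^{-(\gamma(\lambda)+o(1))M}$. The exponent $\gamma(\lambda)$ is a value of the Green function of two intervals, and it is comparable to the *fourth root* of the distance from $\lambda$ to the nearer end. The lower bound holds, with a quantified remainder, for all $M$ and $d$, and we construct matrices that obey it for Gaussian starting blocks. For a single wanted eigenvalue, we also show that the fourth-root rate is lost if the degree is too low or the coefficients of the moments are restricted in size. All results concern one cycle of the method in exact arithmetic.

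**Key words.** CJ series expansion, SS–RR method, moments, lower bound, Green function, convergence factor

**AMS subject classifications.** 65F15, 41A10, 41A25, 31A15

## 1. Introduction

Many applications require the eigenpairs of a large real symmetric matrix $A$ whose eigenvalues lie in a prescribed interval $[a,b]$. The Sakurai–Sugiura method [13] and its block Rayleigh–Ritz variant, block SS–RR [5], extract them from $M$ moments of the resolvent applied to a block of $\ell$ vectors. FEAST [10] uses only the zeroth moment. Evaluating the moments by quadrature requires the solution of shifted linear systems.

Jia and Zhang [9] avoided these systems in FEAST by means of a CJ series of degree $d$. Jia and Liu [7] extended this approach to higher moments and obtained the CJ–SS–RR method. They proved the pointwise rates $d^{-3}$, $d^{-2}$ and $d^{-1}$ outside, inside and at the ends of $[a,b]$. They then bounded the error of the search subspace by a minimax quantity over polynomials of degree less than $M$ [7, Theorem 4.1].

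Their estimate of this quantity [7, Theorem 4.6] is never below $\pi^2(M-1)^2/(2(b-a)(d+2))$. Their later work [8] treats spurious Ritz values and restarting. For quadrature-based moments $S_k$, the benefit of increasing $M$ follows from the identity $S_k=A^kS_0$ [6], but CJ moments do not satisfy this identity. To our knowledge, neither a lower bound for the minimax quantity nor its true dependence on $M$ has been established.

In this paper we determine both. Let $\varepsilon$ be the minimax quantity for a wanted eigenvalue $\lambda$ when the unwanted eigenvalues may lie anywhere in the spectral interval outside $(a,b)$. Suppose that $(a,b)$ contains $r$ distinct eigenvalues, separated by at least $\Delta$ from each other and from the ends. For $M\ge 8r+18$ and $(d+2)\Delta\ge C_0(a,b)$, we prove

$$
\log\frac1{(d+2)^3\varepsilon}=M\gamma(\lambda)+O\!\left(M^{4/3}d^{-1/3}+r\log\frac M\Delta\right). \tag{1.1}
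$$

The lower bound on $\varepsilon$ needs neither condition. Additional moments therefore cancel the algebraic tail of the Jackson kernel at a geometric rate, and $e^{-\gamma(\lambda)}$ is the best possible factor per moment. At the midpoint of a shrinking interval this factor tends to $\sqrt2-1$. Near an end, $\gamma$ behaves like the fourth root of the distance to that end.

The proofs rest on a change of variable. In the inverse Joukowski variable $w$ of $[a,b]$, the CJ moments behave like polynomials of degree $M$. The unwanted eigenvalues then lie on two real intervals, and the wanted ones lie on the unit circle. The main difficulty is to show that the oscillatory part of the Jackson kernel cannot cancel its smooth part.

The Green function that arises is not new. For an interval and a set disjoint from it, Gonchar, Rakhmanov and Suetin [4] used it to describe nonlinear Padé–Chebyshev approximants. Exponential lower bounds for the Hilbert transform between two intervals appear in [1], and fourth-root rates are familiar from extended Krylov subspaces [3]. We do not rely on these results. From potential theory we use the Bernstein–Walsh inequality and the two-constants theorem [11].

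Section 2 reviews the method and defines $\gamma$. Section 3 relates the CJ series to the Cauchy transform, and Section 4 proves (1.1). Section 5 derives the consequences for the algorithm, and Section 6 concludes.

Throughout, the spectral interval of $A$ is $[-1,1]$, $-1<a<b<1$ and $d\ge2$. We write

$$
I=[a,b],\qquad E_\delta=[-1,a-\delta]\cup[b+\delta,1],\qquad E=E_0,
$$

$$
N=d+2,\qquad \eta=\pi/N,\qquad B=M^{4/3}N^{-1/3}+\log 2M .
$$

The space of real polynomials of degree less than $M$ is $\mathcal P_{M-1}$, and $\|\cdot\|_Z$ is the supremum norm on $Z$. Positive constants $c$ and $C$ depend only on $a$ and $b$ and may change from line to line.

## 2. The CJ–SS–RR method and its convergence factor

For $J\subset I$, put $\Gamma(J)=\{\phi\in[-\pi,\pi]:\cos\phi\in J\}$. By [7, Lemma 3.1 and Proposition 3.2], the CJ series of a polynomial $p$ cut off to $I$ is

$$
F_d(p)(\cos\theta)=\frac1\pi\int_{\Gamma(I)}p(\cos\phi)\,u_d(\theta-\phi)\,d\phi,
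\qquad
u_d(\phi)=\frac1N\Big|\sum_{j=1}^{N-1}\sin(j\eta)e^{ij\phi}\Big|^2, \tag{2.1}
$$

and

$$
\frac1\pi\int_{-\pi}^{\pi}u_d=1,\qquad
\int_{-\pi}^{\pi}|\phi|\,u_d\le \frac CN,\qquad
\int_{-\pi}^{\pi}\phi^4u_d\le \frac C{N^3}. \tag{2.2}
$$

Summing the geometric series gives the classical Fejér–Korovkin form

$$
u_d(\phi)=\frac{\sin^2\eta}{2N}(1+\cos N\phi)\,k(\phi),\qquad k(\phi)=(\cos\phi-\cos\eta)^{-2}. \tag{2.3}
$$

Given $V\in\mathbb R^{n\times\ell}$, the method projects $A$ onto the range $\mathcal R(S)$ of

$$
S=\big(F_d(1)(A)V,\ F_d(t)(A)V,\ \dots,\ F_d(t^{M-1})(A)V\big).
$$

For a compact set $Z$, define

$$
\varepsilon(\lambda;Z)=\inf\left\{\frac{\|F_d(p)\|_Z}{|F_d(p)(\lambda)|}:\ p\in\mathcal P_{M-1},\ F_d(p)(\lambda)\ne0\right\}. \tag{2.4}
$$

Let $(\lambda_j,x_j)$ be orthonormal eigenpairs of $A$. Let $\mathcal J$ be a set of $\ell$ indices containing $i$ such that the rows $x_j^TV$, $j\in\mathcal J$, are independent. Let $v_i\in\mathcal R(V)$ satisfy $x_j^Tv_i=\delta_{ij}$ for $j\in\mathcal J$. Theorem 4.1 of [7] states that

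$$
\tan\angle(\mathcal R(S),x_i)\le\varepsilon\big(\lambda_i;\{\lambda_j\}_{j\notin\mathcal J}\big)\tan\angle(v_i,x_i). \tag{2.5}
$$

We now define the exponent. Put $l(z)=(2z-a-b)/(b-a)$. For $z\notin I$, let $w=w(z)$ be the solution of $w+1/w=2l(z)$ with $|w|<1$. For $t\in I$, write $l(t)=\cos\psi(t)$ with $\psi\in[0,\pi]$, so that $w(t\pm i0)=e^{\mp i\psi(t)}$. Let $g$ be the Green function, with pole at infinity, of the complement of

$$
\Sigma=w(E)=[-1,w(-1)]\cup[w(1),1].
$$

Define

$$
\gamma(t)=g(e^{i\psi(t)}),\qquad U(z)=g(1/w(z)),\qquad W(z)=g(w(z)). \tag{2.6}
$$

**Proposition 2.1.**

*(i) The functions $U$ and $W$ are Hölder continuous with exponent $1/4$ on bounded sets. Moreover, $W=0$ on $E$ and $U=W=\gamma$ on $I$.*

*(ii) The function $\gamma$ is concave. With $h_0=\max|w(\pm1)|$,*

$$
\operatorname{arcsinh}\sqrt{\sin\psi(t)}\le\gamma(t)\le\frac12\operatorname{arccosh}\frac{1+h_0^2+2\sin\psi(t)}{1-h_0^2}, \tag{2.7}
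$$

*and $\gamma(t)$ lies between two constant multiples of $\operatorname{dist}(t,\{a,b\})^{1/4}$.*

*(iii) If $p\in\mathcal P_{M-1}$ and $|p|\le Xe^{M\gamma}$ on $I$, then $|p|\le Xe^{MU}$ on $\mathbb C$.*

*Proof.* The Green function of a finite union of intervals is symmetric about $\mathbb R$ and Hölder continuous with exponent $1/2$. The functions $w^{\pm1}$ are Hölder continuous with exponent $1/2$ on bounded subsets of either half-plane. This proves (i).

Let $\sigma_\Sigma$ be the equilibrium measure of $\Sigma$. Then

$$
2\gamma(t)=\text{const}+\int\log\big(1+\xi^2-2\xi l(t)\big)\,d\sigma_\Sigma(\xi),
$$

which is concave. The Green function of $[-1,1]$ is

$$
g_0(\zeta)=\operatorname{arccosh}\tfrac12\big(|\zeta-1|+|\zeta+1|\big),
$$

and $g_0(e^{i\psi})=\operatorname{arcsinh}\sqrt{\sin\psi}$. The set $\Sigma$ is contained in $[-1,1]$ and contains the preimage of $[h_0^2,1]$ under $w\mapsto w^2$. Monotonicity of Green functions gives (2.7). The last claim of (ii) follows from (i) and the lower bound in (2.7).

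Part (iii) is the maximum principle for $\log|p|-MU$ outside $I$. ∎

**Remark 2.2.** If $I$ shrinks to a point of $(-1,1)$, then $h_0\to0$ and the two sides of (2.7) coincide in the limit. At the midpoint, the limit is $\log(1+\sqrt2)$.

## 3. The CJ series expansion and the Cauchy transform

For $p\in\mathcal P_{M-1}$ and $J\subset I$, put

$$
P(t)=\frac{p(t)}{\sqrt{1-t^2}},\qquad f_J(z)=\int_J\frac{P(t)}{z-t}\,dt,\qquad f=f_I .
$$

Let $s=\cos\theta$ and $s^\pm=\cos(\theta\pm\eta)$. By (2.3), the contribution of $\Gamma(J)$ to (2.1) is

$$
\frac{\sin^2\eta}{2\pi N}\Big(H(\theta)+e^{iN\theta}A_+(\theta)+e^{-iN\theta}A_-(\theta)\Big), \tag{3.1}
$$

provided that the following integrals converge:

$$
H(\theta)=\int_{\Gamma(J)}p(\cos\phi)k(\theta-\phi)\,d\phi=\int_JP(t)\kappa(s,t)\,dt,
$$

$$
A_\pm(\theta)=\frac12\int_{\Gamma(J)}p(\cos\phi)k(\theta-\phi)e^{\mp iN\phi}\,d\phi .
$$

Here, with $t=\cos\phi$,

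$$
\kappa(s,t)=k(\theta-\phi)+k(\theta+\phi)=\frac{2(st-\cos\eta)^2+2(1-s^2)(1-t^2)}{(t-s^+)^2(t-s^-)^2}. \tag{3.2}
$$

The prefactor in (3.1) is of order $N^{-3}$. Also, $|k(x)|\le C\varrho^{-4}$ whenever $\operatorname{dist}(\operatorname{Re}x,2\pi\mathbb Z)\ge\varrho\ge2\eta$.

We say that $p$ has *size $X$ at $t$* if

$$
|p(z)|\le X\exp\big(CM|z-t|^{1/4}\big)\qquad\text{for }|z|\le2 .
$$

**Lemma 3.1.**

*(i) Let $s$ be real. If $h$ is analytic in $|z-s|\le\varrho$ and $|h(z)|\le X|\operatorname{Im}z|^{-3}$ there, then $|h|\le CX\varrho^{-3}$ in $|z-s|\le\varrho/2$.*

*(ii) Let $\phi_1,\phi_2\in[-\pi,\pi]$, and let $p$ have size $X$ at $\cos\phi_1$ and $\cos\phi_2$. Along the polygonal path $\phi_1,\ \phi_1\pm i,\ \phi_2\pm i,\ \phi_2$,*

$$
\int|p(\cos\phi)e^{\pm iN\phi}|\,|d\phi|\le Xe^{CB}.
$$

*Proof.* For (i), apply the maximum principle to $h(z)((z-s)^2-\varrho^2)^3$, noting that $|(z-s)^2-\varrho^2|=2\varrho|\operatorname{Im}z|$ on the circle.

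For (ii), the integrand at height $v=|\operatorname{Im}\phi|$ is at most $X\exp(CMv^{1/4}-Nv)$. The maximum of this exponent over $v\ge0$ is $O(M^{4/3}N^{-1/3})$. ∎

Set $\rho=\max\{8\eta,M^{-4}\}$, so that $M\rho^{1/4}\le CB$ and $\rho^{-1}\le e^{4B}$. The next lemma bounds $F_d(p)(s)$ even when $p$ is exponentially large elsewhere in $I$.

**Lemma 3.2.** *Let $N\ge8\pi$, $s\in[-1,1]$ and $I_s=I\cap[s-\rho,s+\rho]$. Suppose that $p$ has size $X$ at every point of $\{a,b\}\cup I_s$, and that $|f'(z)|\le X|\operatorname{Im}z|^{-3}$ for $|z-s|\le\rho$. Then*

$$
|F_d(p)(s)|\le Xe^{CB}.
$$

*If, in addition, $s\in E$ and $p$ vanishes to order at least four at $a$ and $b$, then $|F_d(p)(s)|\le N^{-3}Xe^{CB}$.*

*Proof.* Apply (3.1) to $J=I\setminus I_s$. Deforming each component of $\Gamma(J)$ to the path of Lemma 3.1(ii) gives $|A_\pm(\theta)|\le C\rho^{-4}Xe^{CB}$.

Since $|p|\le X$ on $I_s$, the function $f_J'=f'-f_{I_s}'$ is bounded by $CX|\operatorname{Im}z|^{-3}$ in $|z-s|<\rho$. It is analytic there, so $|f_J'|\le CX\rho^{-3}$ for $|z-s|\le\rho/4$. The rational function $\kappa(s,\cdot)$ is $O(z^{-2})$ at infinity, and its poles lie within $\rho/8$ of $s$. Hence

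$$
H(\theta)=-\frac1{2\pi i}\oint_{|z-s|=\rho/4}\kappa(s,z)\big(f_J(z)-f_J(s)\big)\,dz,
$$

and $|H(\theta)|\le CX\rho^{-5}$. Thus $J$ contributes at most $N^{-3}Xe^{CB}$ to (2.1). By (2.2), $I_s$ contributes at most $X$.

Under the additional assumptions, an end of $I$ lies between $s$ and each $t\in I_s$. Cauchy's estimate on discs of radius $M^{-4}$ gives $|p^{(4)}|\le CM^{16}X$ on $I_s$. Therefore $|p(t)|\le CM^{16}X|t-s|^4$ there. By the fourth moment in (2.2), $I_s$ then contributes at most $CM^{16}XN^{-3}$. ∎

Let $y(z)=\sqrt{(1-z^2)(z-a)(b-z)}$ be the branch that is analytic off $E$ and positive on $(a,b)$. Define

$$
\|p\|_*=\sup_{E\setminus\{a,b\}}|y^3f'|.
$$

This is finite, because $f'$ grows at most like the inverse distance to $a$ or $b$. We next represent $p$ by a Laurent polynomial in $w$.

**Lemma 3.3.** *For each $p\in\mathcal P_{M-1}$ there is a Laurent polynomial $L(w)=\sum_{j=-4}^{M+3}l_jw^j$ such that*

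$$
y(z)^3f'(z)=L(w(z))+\frac1{\pi i}\int_E\frac{y(s+i0)^3f'(s)}{s-z}\,ds,\qquad z\notin[-1,1], \tag{3.3}
$$

$$
2\pi i\,y(t)^3P'(t)=L(e^{i\psi(t)})-L(e^{-i\psi(t)}),\qquad t\in(a,b). \tag{3.4}
$$

*Moreover, $\|L\|_\Sigma\le CM^2\|p\|_*$, and for $|z|\le3$,*

$$
|p(z)|\le(2M)^C\|p\|_*e^{MU(z)},\qquad
|f'(z)|\le(2M)^C\|p\|_*\frac{e^{MW(z)}}{|\operatorname{Im}z|^{3}}. \tag{3.5}
$$

*Proof.* We have $y^3P'=\tilde p(t)\,((t-a)(b-t))^{3/2}$, where $\tilde p=(1-t^2)p'+tp$. This is a sine polynomial in $\psi$ of degree at most $M+3$. So (3.4) holds for a polynomial $L_0$ of that degree with $L_0(0)=0$.

Since $f(t+i0)-f(t-i0)=-2\pi iP(t)$, the function $y^3f'-L_0(w)$ has no jump across $(a,b)$. Subtracting the integral term in (3.3) removes its jump across $E$. The remainder has removable singularities at $a$, $b$ and $\pm1$, and is $O(z^4)$ at infinity. It is therefore a polynomial of degree at most four in $z$, and hence in $w+1/w$. Adding it to $L_0$ gives $L$.

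Average the two boundary values of (3.3) on $E$, where $y^3$ changes sign. This shows that $L\circ w$ is, on $E$, the Hilbert transform of a function supported on $E$ and bounded by $\|p\|_*$. Its norm in $L^2(E)$ is thus at most $C\|p\|_*$.

By Markov's inequality, $|w^4L|$ is at least half its maximum over $\Sigma$ on a subinterval of length $cM^{-2}$. The preimage of this subinterval in $E$ has length at least $cM^{-4}$. Consequently $\|L\|_\Sigma\le CM^2\|p\|_*$.

The Bernstein–Walsh inequality now gives $|L(\zeta)|\le CM^2\|p\|_*e^{Mg(\zeta)}$ for $\zeta=w(z)^{\pm1}$ and $|z|\le3$. The integral in (3.3) is at most $C\|p\|_*\log(4/|\operatorname{Im}z|)$, and $|y|\ge c|\operatorname{Im}z|^{1/2}$. This proves the bound for $f'$.

From (3.4) we get $|\tilde p|\le(2M)^C\|p\|_*e^{M\gamma}$ on $I$. Within distance $cM^{-4}$ of an end, this follows by continuing (3.4) to the circle of that radius and using the maximum principle. The same bound then holds for $P'$.

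Integrating $f'$ around either of these circles gives $2\pi i$ times the value of $P$, up to sign, at the point where the circle meets $I$. By (3.3), that value is at most $(2M)^C\|p\|_*$. Since $\gamma$ is concave, it is monotone on each side of its maximum. Integrating $P'$ from the appropriate end therefore gives $|p|\le(2M)^C\|p\|_*e^{M\gamma}$ on $I$. Proposition 2.1(iii) completes the proof. ∎

The following lemma is the main step. It shows that the three terms in (3.1) cannot nearly cancel throughout $E_\delta$.

**Lemma 3.4.** *Let $\delta\ge0$ and $B_\delta=B+M\delta^{1/4}$. There is $c_1=c_1(a,b)>0$ such that, if $B_\delta\le c_1M$, then*

$$
\|p\|_*\le e^{CB_\delta}N^3\|F_d(p)\|_{E_\delta}\qquad\text{for all }p\in\mathcal P_{M-1}.
$$

*Proof.* For a large constant $K$, put

$$
R=K(B_\delta/M)^4,\qquad j=\lceil K^{1/2}B_\delta\rceil .
$$

Then

$$
R\ge\max\{\delta,M^{-4}\},\qquad MR^{1/4}=K^{1/4}B_\delta,\qquad NR\ge KB_\delta,\qquad j\eta/R\le2\pi K^{-1/2}. \tag{3.6}
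$$

We choose $c_1$ after $K$, so that $R$ and $\eta$ are small. Write $\mathcal M=e^{CK^{1/4}B_\delta}\|p\|_*$. Until the last step, the constants $C$ may increase but do not depend on $K$.

*Step 1: a formula for the smooth part.* Fix $s_0=\cos\theta_0\in E_{2R}$ and put $G(\theta)=\sin\theta\,(f(\cos\theta)-f(s_0))$. We have the identities

$$
\sin\theta\,f(\cos\theta)=-\frac12\int_{\Gamma(I)}p(\cos\phi)\cot\frac{\theta-\phi}2\,d\phi,
\qquad
k(x)=-\frac1{\sin\eta}\,\frac{\partial}{\partial\eta}\,\frac{\cot\frac{x+\eta}2-\cot\frac{x-\eta}2}{2\sin\eta}.
$$

They show that, for $J=I$ and $\theta$ near $\theta_0$, the term $H$ in (3.1) equals

$$
\mathcal TG(\theta):=\frac1{\sin\eta}\,\frac{\partial}{\partial\eta}\,\frac{G(\theta+\eta)-G(\theta-\eta)}{\sin\eta}.
$$

Here we used that $\mathcal T$ annihilates $\sin\theta$. By (3.5), Proposition 2.1(i) and Lemma 3.1, the functions $G$ and $A_\pm$ are analytic and bounded by $\mathcal M$ in the disc $|\theta-\theta_0|\le R/4$.

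*Step 2: removing the oscillatory part.* Let $D=d/d\theta$ and $\mathcal Ah(\theta)=\frac12(h(\theta+\eta)+h(\theta-\eta))$. On $e^{i\xi\theta}$, with $v=\xi\eta$, the operator $\mathcal A$ acts as $\cos v$, and $\mathcal T$ acts as $\tau(v)(D^3+D)$, where

$$
\tau(v)=\frac{2\eta^2}{\sin^2\eta}\cdot\frac{\sin v}{v}\cdot\frac{\eta\cot\eta-v\cot v}{v^2-\eta^2}.
$$

The function $\tau$ is analytic in $(v^2,\eta^2)$ near $(0,0)$, where it equals $2/3$. Hence $1/\tau(v)=\chi(\cos v)$, with $\chi$ analytic and bounded in a fixed disc about $1$, uniformly for small $\eta$.

Let $\Pi(x)$ be $((1+x)/2)^j$ times the Taylor polynomial of degree $j-1$ of $\chi(x)(2/(1+x))^j$ at $x=1$. Then $\deg\Pi<2j$, and the absolute values of its coefficients sum to at most $C^j$. Moreover, $\Pi$ vanishes to order $j$ at $-1$, and $\Pi-\chi$ vanishes to order $j$ at $1$.

The operator $(\mathcal A-1)^j$ annihilates every polynomial $q$ of degree less than $2j$. Since $N\eta=\pi$, we also have $\mathcal A(e^{\pm iN\theta}q)=-e^{\pm iN\theta}\mathcal Aq$. Thus, for such $q$,

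$$
\Pi(\mathcal A)\mathcal Tq=(D^3+D)q,\qquad \Pi(\mathcal A)(e^{\pm iN\theta}q)=0. \tag{3.7}
$$

Apply $\Pi(\mathcal A)$ to (3.1) at $\theta_0$. By (3.6), this uses values of $F_d(p)$ only in $E_R\subset E_\delta$. Replace $G$ and $A_\pm$ by their Taylor polynomials of degree $2j-1$ at $\theta_0$. For $|\theta-\theta_0|\le(2j+1)\eta$, the remainders are at most $\mathcal M(Cj\eta/R)^{2j}$. By Cauchy's estimate, applying $\mathcal T$ costs a factor $C\eta^{-3}$. For large $K$, the total error is therefore at most

$$
C^j\mathcal M\,\eta^{-3}(Cj\eta/R)^{2j}\le\mathcal MR^{-3}(CK^{-1/2})^{j}\le\mathcal MR^{-3}e^{-j}.
$$

Absorbing $R^{-3}$ into $\mathcal M$ and using (3.7), we obtain

$$
\big|(D^3+D)\big(\sin\theta\,f(\cos\theta)\big)\big|\le C^jN^3\|F_d(p)\|_{E_\delta}+e^{-j}\mathcal M\qquad\text{for }\cos\theta\in E_{2R}.
$$

The function

$$
(D^2+1)\big(\sin\theta\,f(\cos\theta)\big)=-\frac{D\big(\sin^3\theta\,f'(\cos\theta)\big)}{\sin\theta}
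$$

vanishes at $0$ and $\pi$. Integrating twice from these points gives

$$
Y:=\|f'\|_{E_{2R}}\le C^jN^3\|F_d(p)\|_{E_\delta}+e^{-j}\mathcal M. \tag{3.8}
$$

*Step 3: passing from $E_{2R}$ to $E$.* The function $f(z)+P(z)\log(z-b)$ is analytic near $b$. With $\zeta=(z-b)/R$, we can therefore write

$$
(z-b)f'(z)=h_1(\zeta)\log\zeta+h_2(\zeta),\qquad h_1=-(z-b)P'(z).
$$

By (3.5) and Lemma 3.1(i), $h_1$ and $h_2$ are analytic and bounded by $\mathcal M$ for $|\zeta|\le8$. The left side is at most $Y$ for $\zeta\in[2,3]$.

Apply the two-constants theorem on the region $1<|\zeta|<8$, $|\arg\zeta|<3\pi$ of the Riemann surface of the logarithm. For an absolute constant $\vartheta\in(0,1)$, it gives

$$
|h_1\log\zeta+h_2|\le C(Y+Y^\vartheta\mathcal M^{1-\vartheta})\qquad\text{for }|\zeta|=3,\ |\arg\zeta|\le2\pi .
$$

Subtracting values whose arguments differ by $2\pi$ gives a bound of the same form for $h_1$ on $|\zeta|=3$, and then for $h_2$. The maximum principle extends these bounds to the disc.

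The end $a$ is treated in the same way. Since $|y|^3\le C|z-b|^{3/2}$, and similarly at $a$, we obtain $\|p\|_*\le C(Y+Y^\vartheta\mathcal M^{1-\vartheta})$. By the definition of $\mathcal M$, this implies $\|p\|_*\le e^{CK^{1/4}B_\delta}Y$. Together with (3.8),

$$
\|p\|_*\le e^{CK^{1/4}B_\delta}\Big(C^jN^3\|F_d(p)\|_{E_\delta}+e^{-j}\|p\|_*\Big).
$$

Finally, fix $K$ so large that $K^{1/2}\ge CK^{1/4}+1$. The term containing $\|p\|_*$ on the right is then at most $\frac12\|p\|_*$, and the lemma follows. ∎

## 4. The lower bound and its sharpness

**Theorem 4.1.** *There is $\delta_0=\delta_0(a,b)>0$ such that, for all $M\ge1$, $d\ge2$, $0\le\delta\le\delta_0$ and $\lambda\in(a,b)$,*

$$
\varepsilon(\lambda;E_\delta)\ge N^{-3}\exp\Big(-M\gamma(\lambda)-C\big(M^{4/3}N^{-1/3}+M\delta^{1/4}+\log2M\big)\Big). \tag{4.1}
$$

*Proof.* Normalize $p$ so that $N^3\|F_d(p)\|_{E_\delta}=1$.

Suppose first that $B_\delta\le c_1M$. Decreasing $c_1$ if necessary, we have $N\ge8\pi$. Lemma 3.4 and (3.5) show that Lemma 3.2 applies at $s=\lambda$ with $X=e^{M\gamma(\lambda)+CB_\delta}$. This proves (4.1).

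Now let $B_\delta>c_1M$. Choose $\delta_0\le(c_1/3)^4$ so small that both intervals of $E_{\delta_0}$ have positive length. There are two cases.

- If $M^{4/3}N^{-1/3}>c_1M/3$, then $N\le CM\le CB$. The Bernstein–Walsh inequality for the polynomial $F_d(p)$ gives $\varepsilon(\lambda;E_\delta)\ge e^{-CN}$, which suffices.
- Otherwise $\log2M>c_1M/3$, which is possible only for $M$ below a constant $M_0$. The theorem is already proved for $M=M_0$, and $\varepsilon$ is nonincreasing in $M$. Hence $\varepsilon(\lambda;E_\delta)\ge cN^{-3}$. ∎

We turn to polynomials that attain (4.1). Let $\lambda=t_1,t_2,\dots,t_r$ be distinct points of $(a,b)$. Let $\Delta$ be the smallest distance between two of the points $a,b,t_1,\dots,t_r$, and put $Z=E\cup\{t_2,\dots,t_r\}$. For a sufficiently large $C_0=C_0(a,b)$, assume that

$$
M\ge8r+18,\qquad N\Delta\ge C_0. \tag{4.2}
$$

Let $\mathcal N$ be the closed $\sigma$-neighbourhood of the two arcs $\{e^{\pm i\psi(t)}:|t-\lambda|\le\eta\}$, where $\sigma=c\Delta M^{-2}$ and $c$ is small.

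**Lemma 4.2.** *Assume (4.2). Let $Q_0$ be a real polynomial of degree at most $M-8r-17$, with $\|Q_0\|_\Sigma\le1$ and $|Q_0|\ge q>0$ on $\mathcal N$. Then some $p\in\mathcal P_{M-1}$ satisfies*

$$
|F_d(p)(\lambda)|\ge\frac12,\qquad
\|F_d(p)\|_Z\le\frac{e^{CB}(M/\Delta)^{Cr}}{N^3q},\qquad
\|p\|_I\le\frac{(M/\Delta)^{Cr}}q\max_{|w|=1}|Q_0|.
$$

*Proof.* By reflection, assume that $b$ is the end nearer to $\lambda$. To a real polynomial $Q$ of degree at most $M$, associate

$$
p(z)=\frac2{b-a}\cdot\frac{Q(1/w)-Q(w)}{1/w-w}\in\mathcal P_{M-1}. \tag{4.3}
$$

The polynomial $Q_1(w)=(b-a)(w-1)/2$ corresponds to $p=1$.

*Construction.* Define $t_j^\pm$ from $t_j$ as $s^\pm$ was defined from $s$. Then $|t_j^\pm-t_j|\le\eta\le\Delta/4$. Let $D_j$ be the monic real quartic with zeros $e^{\pm i\psi(t_j^+)}$ and $e^{\pm i\psi(t_j^-)}$. Put

$$
\omega(w)=(w^2-1)^9\prod_{j=2}^rD_j(w)^2,\qquad Q=Q_0\,\omega\,Q_2,
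$$

where $Q_2$ is the Hermite interpolant of degree at most seven to $Q_1/(Q_0\omega)$ at the zeros of $D_1^2$. It is real by symmetry, and $\deg Q\le M$. Hermite's formula reads

$$
Q_2(w)=\frac1{2\pi i}\oint_{\partial\mathcal N}\frac{Q_1(\zeta)}{Q_0(\zeta)\omega(\zeta)}\cdot\frac{D_1(\zeta)^2-D_1(w)^2}{(\zeta-w)D_1(\zeta)^2}\,d\zeta .
$$

On $\partial\mathcal N$ we have $|\omega|\ge(c\Delta)^{8r+10}$ and $|D_1|\ge\sigma^4$. Hence

$$
|Q(w)|\le(M/\Delta)^{Cr}q^{-1}|Q_0(w)|\qquad\text{for }|w|\le1. \tag{4.4}
$$

Let $p$ be given by (4.3). Bernstein's inequality gives $\|p\|_I\le CM\max_{|w|=1}|Q|$, which is the third claim.

*Values on $E$.* The factor $(w^2-1)^9$ makes $p$ vanish to order at least four at $a$ and $b$. The Bernstein–Walsh inequality and (4.3) give $|p|\le CM^2\|Q\|_\Sigma e^{M\gamma}$ on $I$, where near the ends we use the maximum principle as in Lemma 3.3. Thus $|p|\le CM^2\|Q\|_\Sigma e^{MU}$ everywhere.

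The function $Q(w)/y$ vanishes at infinity and has the jump $-2iP$ across $(a,b)$. By Cauchy's formula,

$$
f(z)=\frac{\pi Q(w(z))}{y(z)}+i\int_E\frac{Q(w(s))}{y(s+i0)}\,\frac{ds}{s-z}.
$$

Therefore $|f(z)|\le C\|Q\|_\Sigma e^{MW(z)}/|\operatorname{Im}z|$ for $|z|\le3$. Cauchy's estimate on discs of radius $|\operatorname{Im}z|/2$ bounds $f'$. Lemma 3.2 now applies at every $s\in E$ with $X=e^{CB}\|Q\|_\Sigma$, and it gives

$$
\|F_d(p)\|_E\le N^{-3}e^{CB}\|Q\|_\Sigma. \tag{4.5}
$$

*Values at $t_j$.* Put $e_1=1$ and $e_j=0$ for $j\ge2$. By construction, $D_j^2$ divides $Q-e_jQ_1$. So $p-e_j$ has double zeros at $t_j^\pm$, and (3.1) applies to $p-e_j$ with $J=I$ and $s=t_j$.

The function $(Q-e_jQ_1)(w)\,\kappa(t_j,z)/y(z)$ has no poles on either bank of $(a,b)$ and is $O(z^{-4})$ at infinity. Its jump across $[-1,1]$ therefore integrates to zero, which gives

$$
|H|\le C\int_E\frac{|Q(w(s))|+e_j|Q_1(w(s))|}{|y(s)|\,|s-t_j|^4}\,ds\le C\Delta^{-4}\|Q\|_\Sigma+Ce_j\Delta^{-3}.
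$$

The last step uses that $Q_1(w)/y$ is bounded near $b$.

For $A_\pm$, deform $\Gamma(I)$ to the paths of Lemma 3.1(ii), on which $|k|\le C\Delta^{-4}$. Estimating $p$ and $e_j$ separately on these paths gives

$$
|A_\pm|\le C\Delta^{-4}\big(e^{CB}\|Q\|_\Sigma+e_j/N\big).
$$

By (2.2), $|F_d(1)(\lambda)-1|\le C/(N\Delta)$. Hence, for large $C_0$,

$$
|F_d(p)(t_j)-e_j|\le e_j/4+\epsilon_0,\qquad \epsilon_0=N^{-3}e^{CB}(M/\Delta)^{Cr}/q .
$$

If $\epsilon_0\le1/4$, this estimate and (4.4)–(4.5) prove the lemma. If $\epsilon_0>1/4$, the choice $p=1$ satisfies all three claims after $C$ is increased. ∎

**Theorem 4.3.** *Under (4.2),*

$$
\varepsilon(\lambda;Z)\le N^{-3}\exp\Big(-M\gamma(\lambda)+C\big(M^{4/3}N^{-1/3}+r\log(M/\Delta)\big)\Big). \tag{4.6}
$$

*Proof.* We use the standard discretization of the equilibrium measure. Let $m=M-8r-17$. Split $\Sigma$ into $m$ consecutive pieces of equilibrium measure $1/m$, choose a point $\xi_j$ in each, and put

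$$
\widehat Q(w)=\operatorname{cap}(\Sigma)^{-m}\prod_{j=1}^m(w-\xi_j).
$$

For $|w|\le2$ and $0<v\le1$, the function $\xi\mapsto\log\max\{|w-\xi|,v\}$ has variation at most $2\log(3/v)$ on $[-1,1]$. Its sum over the $\xi_j$ differs from $m$ times its $\sigma_\Sigma$-integral by at most this variation. That integral, minus $\log\operatorname{cap}(\Sigma)$, is the mean of $g$ over the circle of radius $v$ about $w$. This mean lies between $g(w)$ and $g(w)+C\sqrt v$.

Taking $v=m^{-2}$ gives $\|\widehat Q\|_\Sigma\le Cm^4$. Taking $v=c\Delta\le\operatorname{dist}(\mathcal N,\Sigma)$ gives $|\widehat Q|\ge c\Delta^2e^{mg}$ on $\mathcal N$, where $g\ge\gamma(\lambda)-C\eta^{1/4}-C\sqrt\sigma$. Lemma 4.2 thus applies to $Q_0=\widehat Q/\|\widehat Q\|_\Sigma$ with

$$
q\ge e^{M\gamma(\lambda)-CB}(\Delta/M)^{Cr}.\qquad ∎
$$

Since $\varepsilon(\lambda;Z)\ge\varepsilon(\lambda;E)$, Theorems 4.1 and 4.3 prove (1.1) and the following limit.

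**Corollary 4.4.** *Fix $t_1,\dots,t_r$. If $M\to\infty$ and $d/M\to\infty$, then*

$$
\big(N^3\varepsilon(\lambda;Z)\big)^{1/M}\to e^{-\gamma(\lambda)}.
$$

**Remark 4.5.** The practical rule of [7] takes $d$ of order $M^2$. Under that rule the estimate in [7, Theorem 4.6] stays bounded away from zero. For fixed $t_1,\dots,t_r$, Corollary 4.4 shows that the quantity being estimated decays geometrically.

## 5. Consequences for the CJ–SS–RR algorithm

### 5.1. The accuracy of the search subspace

The lower bound applies to the subspace itself, and not only to the estimate (2.5).

**Theorem 5.1.**

*(i) Let $t_1=\lambda_i,t_2,\dots,t_r$ be the distinct eigenvalues of $A$ in $(a,b)$. Assume (4.2), and suppose that the set $\mathcal J$ in (2.5) contains every index $j$ with $\lambda_j=\lambda_i$. Then $\tan\angle(\mathcal R(S),x_i)$ is at most $\tan\angle(v_i,x_i)$ times the right side of (4.6).*

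*(ii) Given $M$, $d$, $\ell$, $\lambda\in(a,b)$ and $0<\delta\le\delta_0$, there is a symmetric matrix $A$ of order $O(M(\ell+\log2M))$ with the following properties. It has a simple eigenpair $(\lambda,x)$, and its other eigenvalues lie in $E_\delta$ and include $\pm1$. For a standard Gaussian $V$, with probability at least $0.99$, $\tan\angle(\mathcal R(S),x)$ is at least the right side of (4.1).*

*Proof.* Part (i) follows from (2.5) and Theorem 4.3.

For (ii), put $\varepsilon=\varepsilon(\lambda;E_\delta)$. Evaluation at $\lambda$ has norm $1/\varepsilon$ on the space $F_d(\mathcal P_{M-1})\subset C(E_\delta)$. By the Hahn–Banach and Carathéodory theorems (see [12, Chapter 2]), there are at most $M+1$ points $s_j\in E_\delta$ and real numbers $\beta_j$ such that

$$
F_d(p)(\lambda)=\sum_j\beta_jF_d(p)(s_j)\quad\text{for all }p\in\mathcal P_{M-1},\qquad\sum_j|\beta_j|=1/\varepsilon .
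$$

Let $A$ have the eigenvalues $\lambda$ and $\pm1$, and $n_0$ copies of each $s_j$, with orthonormal eigenvector blocks $X_j$.

Every $u\in\mathcal R(S)$ has the form $\sum_{m=1}^\ell F_d(p_m)(A)V_m$, where the $V_m$ are the columns of $V$. With $\mathbf F(t)=(F_d(p_m)(t))_{m=1}^\ell$, we have $X_j^Tu=X_j^TV\,\mathbf F(s_j)$. Hence

$$
|x^Tu|\le\frac{\|V^Tx\|_2}{\varepsilon}\max_j\|\mathbf F(s_j)\|_2\le\frac{\|V^Tx\|_2}{\varepsilon\min_j\sigma_{\min}(X_j^TV)}\,\|u-xx^Tu\|_2 .
$$

Each of the inequalities

$$
\|V^Tx\|_2\le\sqrt\ell+v,\qquad \sigma_{\min}(X_j^TV)\ge\sqrt{n_0}-\sqrt\ell-v
$$

fails with probability at most $e^{-v^2/2}$ [2, Theorem II.13]. Take $v^2=2\log(100(M+2))$ and $n_0=\lceil4(\sqrt\ell+v)^2\rceil$. With probability at least $0.99$, every nonzero $u\in\mathcal R(S)$ then satisfies $\tan\angle(u,x)\ge\varepsilon$. ∎

The proof of (ii) is unchanged if further eigenvalues are added in $[a,b]$.

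### 5.2. The choice of the number of moments and the degree

From now on $r=1$, so that $\Delta=\operatorname{dist}(\lambda,\{a,b\})$. In the proofs we assume that $b$ is the nearer end.

**Corollary 5.2.** *There is $C_1=C_1(a,b)$ with the following property. If $\mu\ge C_1\log(2/\Delta)$, $N\ge C_1\mu/\Delta$ and $0\le\delta\le\min\{\Delta,\delta_0\}$, then the least $M$ for which $\varepsilon(\lambda;E_\delta)\le N^{-3}e^{-\mu}$ satisfies*

$$
c\,\mu\,\Delta^{-1/4}\le M\le C\,\mu\,\Delta^{-1/4}.
$$

*Proof.* For $M\le C\mu\Delta^{-1/4}$, both $M^{4/3}N^{-1/3}$ and $\log(2M/\Delta)$ are arbitrarily small multiples of $\mu$ once $C_1$ is large. Also $M\delta^{1/4}\le M\Delta^{1/4}$. Now apply Theorems 4.1 and 4.3 and Proposition 2.1(ii). ∎

The remainder $M^{4/3}N^{-1/3}$ becomes comparable to $M\gamma(\lambda)$ when $N$ is of order $M\Delta^{-3/4}$. The next theorem shows that the fourth-root rate is in fact lost below this degree.

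**Theorem 5.3.** *For all $M\ge1$, $d\ge2$ and $\lambda\in(a,b)$,*

$$
\log\frac1{\varepsilon(\lambda;E)}\le C\min\big\{M\Delta^{1/4},\ M^{2/3}N^{1/3}\Delta^{1/2}\big\}+C\log(MN).
$$

*Proof.* Let $F=F_d(p)$ with $\|F\|_E=1$, and put $\varrho=(M/N)^{4/3}$. Then $N\varrho=M\varrho^{1/4}\le B$. If $\Delta\ge\varrho$, the first term is the minimum, and Theorem 4.1 gives the claim.

Let $\Delta<\varrho$. If $\varrho\ge c$, then $N\le CM$, and the Bernstein–Walsh inequality for $E$ gives $\log|F(\lambda)|\le CN\Delta^{1/2}$, which suffices.

Otherwise, Theorem 4.1 and the maximum principle outside $[-1,1]$ give

$$
\log|F(z)|\le3\log N+CB+MW(z)+Ng_0(z).
$$

Since $g_0(z)\le C|z-b|$ near $b$, the right side is at most $C(B+\log N)$ for $|z-b|\le\varrho$. In this disc, slit along $[b,b+\varrho]\subset E$, the circle has harmonic measure at most $C(\Delta/\varrho)^{1/2}$ at $\lambda$. Therefore

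$$
\log|F(\lambda)|\le C(\Delta/\varrho)^{1/2}(B+\log N)\le CM^{2/3}N^{1/3}\Delta^{1/2}+C\log(MN).\qquad ∎
$$

### 5.3. The size of the coefficients

The algorithm in [7] stores the moments in the Chebyshev basis of $I$. The Euclidean norm of the coefficients of $p$ in that basis is within a factor $\sqrt{2M}$ of $\|p\|_I$. To measure the cost of limiting these coefficients, let $\varepsilon_\Lambda(\lambda)$ be the infimum in (2.4), with $Z=E$, under the constraint

$$
\|p\|_I\le e^\Lambda|F_d(p)(\lambda)|.
$$

**Theorem 5.4.** *There is $C_2=C_2(a,b)$ such that, if $N\Delta\ge C_2$ and $\max\{M\sqrt\Delta,\ C_2\log(2M/\Delta)\}\le\Lambda\le M$, then*

$$
c\sqrt{\Lambda M}\,\Delta^{1/4}-C\Big(B+\log\frac1\Delta\Big)\le\log\frac1{N^3\varepsilon_\Lambda(\lambda)}\le C\sqrt{\Lambda M}\,\Delta^{1/4}+CB. \tag{5.1}
$$

*Proof.* *The left inequality.* The angle $\psi=\psi(\lambda)\le\pi/2$ is comparable to $\sqrt\Delta$. Put

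$$
m=\lfloor\Lambda/4\rfloor,\qquad j=\max\{1,\lfloor cM/\Lambda\rfloor\},\qquad Q_0(w)=T_m(w^j),
$$

where $T_m$ is the Chebyshev polynomial and $c\le1$ is so small that $j\psi\le\pi/2$. For large $C_2$, we have $\deg Q_0\le M/4\le M-25$. Also $\|Q_0\|_\Sigma\le1$, and $|Q_0|\le(1+\sqrt2)^m\le e^{\Lambda/4}$ on the unit circle.

For $w\in\mathcal N$, the point $w^j$ lies within $Cj\sigma$ of $e^{\pm ij\psi'}$ for some $\psi'\in[\psi/2,3\psi/2]$. Thus $g_0(w^j)\ge c\sqrt{j\psi}$. Since $|T_m|\ge\sinh(mg_0)$, we obtain

$$
|Q_0|\ge c\Delta\exp\big(c\sqrt{\Lambda M}\,\Delta^{1/4}\big)\qquad\text{on }\mathcal N .
$$

Lemma 4.2 supplies a polynomial with the required accuracy. It satisfies the constraint because $\Lambda\ge C_2\log(2M/\Delta)$.

*The right inequality.* Let $p$ satisfy the constraint, with $N^3\|F_d(p)\|_E=1$. Put $\mu=\log^+|F_d(p)(\lambda)|$ and $\Lambda'=\Lambda+\mu+B$. We claim that

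$$
\mu\le CB+C\mathcal E(\Delta),\qquad\text{where }\mathcal E(x)=\sqrt{\Lambda'M}\,x^{1/4}+Mx^{1/2}. \tag{5.2}
$$

If $\Lambda'\ge cM$, this follows from Theorem 4.1. So assume that $\varrho=\Lambda'/M$ is small. Then $\Delta$ and $\rho$ are small too, and Lemmas 3.3 and 3.4 give $\|p\|_*+\|L\|_\Sigma\le e^{CB}$.

Recall from the proof of Lemma 3.3 that $L$ is $L_0$ plus a quartic in $z$. By (3.4) and Markov's inequality, $|L_0|\le CM^3\|p\|_I\le e^{C\Lambda'}$ in the unit disc. The quartic is then bounded by $e^{C\Lambda'}$ on $E$, and hence on bounded sets. It follows that

$$
\log|L(w)|\le C\Lambda'+CM|w-1|\qquad\text{for }|w-1|\le1/2 .
$$

Apply the two-constants theorem in the disc $|w-1|<\varrho$, slit along $[1-\varrho,1]\subset\Sigma$, and use the last bound outside that disc. This yields

$$
\log|L(w)|\le CB+C\sqrt{\Lambda'M|w-1|}+CM|w-1|\qquad\text{for }|w-1|\le1/2 .
$$

Now $|w^{\pm1}-1|\le C|z-b|^{1/2}$. Use (3.3) for $f'$, and integrate the continuation of (3.4) from $b$ for $p$. Within distance $M^{-4}$ of $b$, use (3.5) instead. In a fixed disc about $b$ we obtain

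$$
|p(z)|+|\operatorname{Im}z|^3|f'(z)|\le\exp\big(CB+C\mathcal E(|z-b|)\big).
$$

The function $\mathcal E$ is subadditive and is at most $CMx^{1/4}$ for bounded $x$. Outside the disc, and for the sizes at $a$ and $b$, we use (3.5). Hence Lemma 3.2 applies at $s=\lambda$ with $X=\exp(CB+C\mathcal E(\Delta))$, which proves (5.2).

Finally, the arithmetic–geometric mean inequality absorbs the occurrence of $\mu$ on the right of (5.2) and gives

$$
\mu\le C\big(B+M\sqrt\Delta+\sqrt{\Lambda M}\,\Delta^{1/4}\big).
$$

Since $\Lambda\ge M\sqrt\Delta$, the second term is at most the third. ∎

**Remark 5.5.** The main term in (5.1) increases from $M\Delta^{1/2}$ at $\Lambda=M\sqrt\Delta$ to $M\Delta^{1/4}$ at $\Lambda=M$. When the remainders are negligible and $\Delta$ is small, the fourth-root rate therefore requires coefficients of size $e^{cM}$. This is a statement about cancellation among the moments, not a rounding error analysis.

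## 6. Conclusion

We have determined the worst-case convergence factor per moment of the CJ–SS–RR search subspace. For fixed wanted eigenvalues in $(a,b)$, and as $M\to\infty$ and $d/M\to\infty$, it is $e^{-\gamma(\lambda)}$. The lower bound holds for every $M$ and $d$. In the range of Corollary 5.2, the required number of moments grows like the inverse fourth root of the gap. Theorems 5.3 and 5.4 show what degree and what coefficient growth this rate demands.

The matching upper bound requires $M$ to be large relative to the number of distinct wanted eigenvalues. It does not cover the case in which $M\ell$ is only slightly larger than the number of wanted eigenvalues. We have not proved a matching upper bound for $d\ll M\Delta^{-3/4}$. The constants have not been optimized, so the results do not predict the accuracy at small values of $M$.
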